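\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\High}{\mathrm{High}}
\newcommand{\Low}{\mathrm{Low}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Busy period exponents and stability in a two-server queue with service-dependent arrival rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We add a second server to the multiclass queue of Ernst, Asmussen and Hasenbein, whose arrival rates depend on the class in service. Service times are unit exponential and the servers follow a fixed non-idling preemptive priority rule. The arrival rates depend on the pair of classes in service and are multiplied by a load factor $\theta\in[2,3]$. With one server and irreducible rates, a spectral radius decides stability, and the busy period $B$ has a power tail for at most one load. We prove that with two servers a bounded function $\alpha\ge0$ occurs as the exponent in $\Prob_\theta(B>t)=t^{-\alpha(\theta)+o(1)}$ if and only if it is a pointwise limit of continuous functions. The same construction shows that the positive recurrent loads and the transient loads can be any two disjoint $F_\sigma$ subsets of $[2,3]$.
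\end{abstract}

\noindent Keywords: Busy periods; counter machines; multiclass queues; power tails; stability; state-dependent arrival rates.

\section{Introduction}

We study a two-server multiclass queue whose arrival rates are determined by the classes of the jobs in service. The single-server version is due to Ernst, Asmussen and Hasenbein~\cite{EAH}. For Poisson arrivals, an irreducible mean offspring matrix $\mathbf M$ and any non-idling policy, they prove that the busy period $B$ is almost surely finite exactly when $\rho(\mathbf M)\le1$, and integrable exactly when $\rho(\mathbf M)<1$. Using work of Asmussen and Foss~\cite{AF}, they also show that in the stable case $B$ inherits the tail index of regularly varying service times.

Suppose that service times are exponential and that all arrival rates are multiplied by a load factor $\theta$. If $\theta\rho(\mathbf M)>1$, then $\Prob(B=\infty)>0$. If $\theta\rho(\mathbf M)<1$, then $B$ has an exponentially bounded tail, because the queue length weighted by the Perron vector has bounded jumps and negative drift. So the stable loads form an interval, and a power tail can occur only at its endpoint.

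We show that this picture does not extend to two servers, and we determine how far it can fail. For any uniformly bounded sequence of continuous functions $f_j\ge0$ on $[2,3]$, we construct one queue in which, for every $\theta\in[2,3]$,
\[
\frac{-\log\Prob_\theta(B>t)}{\log t}\quad(t\to\infty)
\qquad\text{and}\qquad f_j(\theta)\quad(j\to\infty)
\]
have the same lower limit and the same upper limit. Since $\Prob_\theta(B>t)$ is always continuous in $\theta$, this describes all bounded exponents that can occur. For instance, a queue can be stable at all these loads while its busy period has finite variance only at the rational ones. We also obtain every possible division of $[2,3]$ into positive recurrent, null recurrent and transient loads. The examples use one particular priority rule, and their rates are not sums of separate contributions from the two jobs in service.

Several of these phenomena have precedents in other models. Dumas~\cite{Dumas} found a network with non-monotone stability conditions. Polling systems with randomly regenerated parameters can have thick null recurrent regions and busy periods with power tails (MacPhee et al.~\cite{MMPP}, Vatutin~\cite{Vatutin}). The closest methods come from undecidability results. Gamarnik~\cite{G1} embedded counter machines in constrained random walks and in queues with possibly idling policies, and in~\cite{G2} he stopped such a machine by coin tosses. Gamarnik and Katz~\cite{GK} treated deterministic priority networks with many stations and some finite buffers, and Baeumer and Kresin~\cite{BK} recently treated Hawkes processes with inhibition. Those results exhibit particular behaviour or rule out algorithms, whereas ours characterize the possible behaviour, already for two non-idling servers.

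We borrow the use of counter machines and coin tosses from \cite{G1,G2,GK}. Passing work back and forth between two priority servers goes back to Rybko and Stolyar~\cite{RS}, and storing a sequence in the digits of one coefficient to Siegelmann and Sontag~\cite{SS}. The main difficulty here is that an exponential queue computes with errors, and a rare faulty computation could dominate the tail of $B$. We therefore restart the computation whenever a subcritical population of jobs dies out, which limits the effect of any fault.

Section~\ref{sec:model} defines the model and states the main theorem. Section~\ref{sec:dyn} shows how two servers execute a flowchart, and Section~\ref{sec:machine} constructs the flowchart that we need. The busy period estimates are proved in Section~\ref{sec:busy}. Section~\ref{sec:char} derives the characterizations, and Section~\ref{sec:concl} concludes.

\section{The queueing model}\label{sec:model}

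There are $K$ linearly ordered classes and two servers. Service times are independent and exponential with mean one. When at least two jobs are present, server~1 works on a job of the lowest class present and server~2 on another job of the highest class present. A lone job is served at rate one. Service is preemptive, and no server idles while a job waits.

A \emph{rate table} gives a number $\lambda_{s,k}\ge0$ for each class $k$ and each multiset $s$ of at most two classes, with $\sum_k\lambda_{\emptyset,k}>0$. While the classes in service form $s$, class $k$ jobs arrive at Poisson rate $\theta\lambda_{s,k}$. Throughout, $\theta\in[2,3]$.

Let $B$ be the time from an arrival at the empty system until the system is next empty. Every state leads to the empty state, so the queue length process is an irreducible Markov chain on the states accessible from it. The chain is positive recurrent (\emph{stable}) if $\Exp_\theta B<\infty$, transient if $\Prob_\theta(B=\infty)>0$, and null recurrent otherwise. Put
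\[
\underline\alpha(\theta)=\liminf_{t\to\infty}\frac{-\log\Prob_\theta(B>t)}{\log t},\qquad
\overline\alpha(\theta)=\limsup_{t\to\infty}\frac{-\log\Prob_\theta(B>t)}{\log t}.
\]

A \emph{polygon} is a continuous piecewise linear function on $[2,3]$ with rational vertices. A sequence $(f_j)$ is \emph{computable} if an algorithm, given $j$ and $m$, returns a polygon within $1/m$ of $f_j$ in the uniform norm.

\begin{theorem}\label{thm:main}
Let $f_1,f_2,\ldots:[2,3]\to[0,\infty)$ be continuous and uniformly bounded. There is a rate table such that, for every $\theta\in[2,3]$:
\begin{itemize}
\item[\rm(i)] $\underline\alpha(\theta)=\liminf_jf_j(\theta)$ and $\overline\alpha(\theta)=\limsup_jf_j(\theta)$;
\item[\rm(ii)] the queue is transient if $f_j(\theta)=0$ for all large $j$.
\end{itemize}
The number of classes can be taken independent of $(f_j)$. If $(f_j)$ is computable, there is also a table with rational entries that satisfies {\rm(i)} and {\rm(ii)}.
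\end{theorem}

The proof occupies the next three sections. We write $|\cdot|$ for the $\ell^1$ norm, $\|\cdot\|_r$ for the $L^r$ norm, and $C,c$ for positive constants that may change from line to line. We also set
\[
g=\theta-1\in[1,2],\qquad \gamma=\theta g^2\in[2,12].
\]

\section{Queueing and fluid dynamics}\label{sec:dyn}

Until Section~\ref{sec:proof} we work with a \emph{split system}. In it, each server has its own classes, serves them by preemptive priority, and idles when they are empty.

\subsection{The rate table of a flowchart}

A \emph{flowchart} with $d$ registers is a finite set of nodes. Each node $v$ carries a non-negative $d\times d$ matrix $P_v$, non-negative row vectors $a_v,b_v$, a node $v^+$, and a distribution $\pi_v$ on the nodes. At node $v$, with register vector $x$, we ask whether
\[
g\,a_vx>b_vx
\]
and replace $x$ by $P_vx$. We move to $v^+$ if the answer is yes, and to a node drawn from $\pi_v$ otherwise.

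For each node $v$ we introduce the following classes, listed in decreasing priority:
\begin{align*}
\text{server 1:}&\quad \sI^v_0,\ \sI^v_1,\ldots,\sI^v_d,\ \sO^v_0,\ \sE^v,\ \sO^v_1,\ldots,\sO^v_d;\\
\text{server 2:}&\quad \sR^v_d,\ \sR^v_{d-1},\ldots,\sR^v_0.
\end{align*}
We call $v$ the \emph{label} of these classes, and omit it when summing over labels. The priority between different labels is immaterial. For a non-empty system, the non-zero table entries are as follows.
\begin{itemize}
\item[(R1)] If server 1 is on $\sI^v_l$ with $l\ge1$ and server 2 is idle, the entries for $\sO^v_0$, $\sE^v$ and $\sO^v_k$ ($k\ge1$) are $(a_v)_l$, $(b_v)_l$ and $(P_v)_{kl}$.
\item[(R2)] If server 1 is on $\sO^v_k$ and server 2 is on a job with label $u$, the entry for $\sR^u_k$ is $1$. If instead server 2 is idle, the entry for $\sR^u_k$ is $\mathbf 1\{u=v^+\}$ when $k=0$, and $\pi_v(u)$ when $k\ge1$.
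\item[(R3)] If server 2 is on $\sR^u_k$ and server 1 is idle or on an $\sI$ job, the entry for $\sI^u_k$ is $1$.
\end{itemize}

Call a state \emph{admissible} if it has two properties. First, the jobs of each server share one label. Second, if both $\sI$ jobs and $\sR$ jobs are present, then they have the same label and there are no other jobs. Admissibility is preserved by arrivals under (R1)--(R3) and by the removal of any job.

Suppose that only $\sI^v$ jobs are present. We then say that the system is at node $v$, with registers $x=(x_1,\ldots,x_d)$, where $x_l$ counts the $\sI^v_l$ jobs. Class $\sI_0$ carries no information. Server~1 now exhausts its classes in order of priority. After that, server~2 exhausts its classes while (R3) applies, and again only $\sI$ jobs remain. We call this a \emph{full cycle}. From any other non-empty admissible state the system performs the remaining part of a cycle.

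The \emph{answer} of a full cycle is yes if server~2 is busy from the moment that server~1 has disposed of the classes $\sI$, $\sO_0$ and $\sE$ until server~1 is empty. Otherwise it is no. After a yes, the new label was set while $\sO_0$ was in service, so it is $v^+$. After a no, the label of the remaining jobs, if there are any, has law $\pi_v$. The new label does not affect the numbers of jobs during the cycle, so this draw is independent of those numbers.

\subsection{Fluid approximation of a cycle}

Let $T$ be the length of a cycle, $Z$ the state at its end, and $X$ the register vector in $Z$.

\begin{lemma}\label{lem:cycle}
Fix $r\ge1$. There are an integer $\kappa\ge2$ and constants $C,c$, depending only on $r$, the size of the flowchart and an upper bound on its entries, with the following properties.
\begin{itemize}
\item[\rm(i)] From any admissible state $q\ne0$, we have $\|T+|Z|\|_r\le\kappa|q|$.
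\item[\rm(ii)] In a full cycle from node $v$ with registers $x$, we have $\Exp X\le27P_vx$ coordinatewise. If $a_vx=0$, the answer is no.
\item[\rm(iii)] Let this full cycle start from $q$, let $y\ge|q|$, and put $\delta=y^{3/5}$. Outside an event of probability at most $C\exp(-cy^{1/5})$,
\[
T\le\kappa(|q|+\delta),\qquad |Z|\le\kappa(|x|+\delta),\qquad |X-\gamma P_vx|\le\kappa\delta,
\]
and the answer is correct if $|g\,a_vx-b_vx|>\kappa\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Gamma$ bound the total jump rate of the queue length process $Q$. Let $M$ be the martingale obtained by subtracting the integrated drift from $Q-Q(0)$, and put $\delta(t)=2\sup_{u\le t}|M(u)|$. On each subinterval of $[0,t]$, the increment of $Q$ is within $\delta(t)$ of the integrated drift. For each coordinate $k$ and $|s|\le1$, the process $\exp(sM_k(t)-\Gamma s^2t)$ is a supermartingale. The maximal inequality gives
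\begin{equation}\label{eq:noise}
\Prob(\delta(t)>z)\le C\exp(-cz^2/t),\qquad 0\le z\le t.
\end{equation}

A cycle consists of at most $3d+4$ consecutive blocks. In each block one class receives no arrivals and is served until it is empty. Within $[0,t]$, a block that begins at time $u$ lasts at most $|Q(u)|+\delta(t)\le|q|+\Gamma u+2\delta(t)$. Induction over the blocks gives
\[
T\wedge t\le\kappa_0\bigl(|q|+\delta(t)\bigr)
\]
for a constant $\kappa_0\ge1$. If $|q|$ and $\delta(t)$ are both at most $t/(3\kappa_0)$, then $T<t$ and $|Z|\le(\Gamma+1)t$. By \eqref{eq:noise}, $\Prob(T+|Z|>(\Gamma+2)t)\le Ce^{-ct}$ for $t\ge3\kappa_0|q|$. This proves (i).

Each job requires mean service one. Hence, for $k\ge1$, the mean numbers of arrivals to $\sO_k$, $\sR_k$ and $\sI_k$ are at most $\theta(P_vx)_k$, $\theta^2(P_vx)_k$ and $\theta^3(P_vx)_k$. If $a_vx=0$, no $\sO_0$ job arrives, so the answer is no. This proves (ii).

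For (iii), take $t=3\kappa_0y$. By \eqref{eq:noise} we may work on the event $\delta(t)\le\delta$, where $T<t$ and the bound on $T$ holds. Class $\sI_l$ is served for time $x_l+O(\delta)$. So $\sO_0$, $\sE$ and $\sO_k$ receive $\theta a_vx$, $\theta b_vx$ and $\theta(P_vx)_k$ jobs, each up to $O(\delta)$.

Consider a block in which (R2) or (R3) applies. The class receiving arrivals has priority over all others present at its server, and its drift is at least $g\ge1$. After the first $\delta$ time units it is therefore non-empty, and its server works on nothing else. Consequently, a block that consumes $n$ jobs leaves $gn+O(\delta)$ jobs in the receiving class and removes $O(\delta)$ jobs from the other classes of that server. Applying this twice gives $X=\theta g^2P_vx+O(\delta)$. It also bounds the final number of $\sI_0$ jobs by $\gamma a_vx+O(\delta)$.

Finally, when server~1 turns to $\sE$, server~2 holds $g\theta a_vx+O(\delta)$ jobs. It then receives none for time $\theta b_vx+O(\delta)$. If $g\,a_vx-b_vx<-\kappa\delta$ with $\kappa$ large, it empties, and the answer is no. If $g\,a_vx-b_vx>\kappa\delta$, it retains more than $\delta$ jobs. Its total content then has positive drift until server~1 is empty, so the answer is yes.
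\end{proof}

We enlarge $\kappa$ so that it also bounds the $\ell^1$ operator norm of every $12P_v$.

\section{Counter machine connection}\label{sec:machine}

By Lemma~\ref{lem:cycle}, a large population follows the flowchart and gains a factor $\gamma$ per cycle. We shall stop it with average survival probability about $\gamma^{-f_j(\theta)}$ per cycle, where $j$ increases very slowly.

\subsection{The machine}

Fix an integer $A\ge1+\sup_{j,\theta}f_j(\theta)$ and put $\omega=\omega(\theta)=\log\gamma/(A\log12)$. Then $0\le\omega f_m\le1$. For each $m$, choose a polygon between $\omega f_m-1/m$ and $\omega f_m$. Fix an effective list of all polygons that begins with the zero polygon.

Form a sequence $\psi_1,\psi_2,\ldots$ by starting with zero polygons and then taking the chosen polygons in order, each a finite and positive number of times. Do this so slowly that $\psi_j$ is $j$-Lipschitz and its position $e_j$ in the list is at most $j$. For each $\theta$, the sequences $\psi_j(\theta)^+/\omega$ and $f_j(\theta)$ have the same lower and upper limits. If the second is eventually zero, so is the first. Put
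\[
\xi=1+\sum_{j\ge1}3^{-j^2-e_j}\in[1,3/2],\qquad s_j=3^{j^2+j+3}.
\]

Suppose that integers $i_1,i_2$ satisfy
\begin{equation}\label{eq:approx}
|i_1-gs_j|\le2,\qquad |i_2-g\xi s_j|\le2.
\end{equation}
Then $|i_2/i_1-\xi|\le5/(s_j-2)<3^{-j^2-j}/4$. Two numbers with ternary digits in $\{0,1\}$ that differ within the first $n$ places are at least $3^{-n}/2$ apart. So $e_j$, and with it $\psi_j$, can be computed from $(j,i_1,i_2)$. Moreover, the point $\hat\theta$ of $[2,3]$ nearest to $1+i_1/s_j$ satisfies $|\psi_j(\hat\theta)-\psi_j(\theta)|\le2j/s_j<1/j$.

There is thus a total computable function $k(j,i_1,i_2)\in\{0,\ldots,j\}$, not depending on $(f_j)$, that equals $\lfloor j\psi_j(\hat\theta)^+\rfloor$ whenever \eqref{eq:approx} holds. In that case
\begin{equation}\label{eq:k}
|k/j-\psi_j(\theta)^+|\le2/j,\qquad\text{and}\qquad k=0\ \text{ if }\psi_j(\theta)\le0.
\end{equation}
If $(f_j)$ is computable, we may choose $(\psi_j)$ computably. We may then set $\xi=1$ and let the function $k$ compute $\psi_j$ directly.

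Our machine has a finite control and finitely many counters with values in $\mathbb Z_+$. In one \emph{tick} it observes which counters vanish, changes its control state, and may increment, decrement, clear or copy counters. Only positive counters are decremented. Such machines can evaluate every computable function (Minsky~\cite{Minsky}).

The machine also has three \emph{tallies} $s,i_1,i_2$, which can only be incremented or cleared. In each tick it receives answers to the questions ``$gs>i_1$?'' and ``$g\xi s>i_2$?''. Counters and tallies start at zero. An infinite run is \emph{legal} if each answer is correct whenever the two sides differ by at least one.

The machine runs two programs in parallel. For $j=1,2,\ldots$, the first program sets $s=s_j$ and goes through $(i_1,i_2)\in\{0,\ldots,3s_j\}^2$ in lexicographic order. It records the first answer once for each $i_1$, and the second answer for each pair. It computes $k(j,i_1,i_2)$ for every pair, and copies the value to a special counter when both answers are yes. In a legal run, the last pair for which this happens satisfies \eqref{eq:approx}. So the final value $k_j$ satisfies \eqref{eq:k}.

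The first program then waits, and at tick $n_j$ it passes $(k_j,j)$ to the second. Its timing does not depend on the answers, so $n_j$ is the same in all runs. Using a counter that records elapsed ticks, we make it wait so long that
\begin{equation}\label{eq:gaps}
n_{j+1}\ge\exp\exp\exp n_j .
\end{equation}

Between ticks $n_j$ and $n_{j+1}$, the second program \emph{marks} the first $k_j$ ticks in each successive group of $j$. Two countdowns, reloaded by copying, suffice for this. We call the ticks of this period \emph{quiet} if $k_j=0$. Ticks before $n_1$ are unmarked and quiet.

\subsection{The flowchart}

Register $1$ is a unit, with nominal value $1$. A counter with value $n$ is stored as $4^{-n}x_1$, and a tally with value $n$ as $nx_1$. All updates are then non-negative linear maps. A counter stored in register $l$ is tested for zero by asking whether $4gx_l>3x_1$. For $x_1=1$, the two sides always differ by at least one. The two tally questions already have the required form. Register $d$ is an additional register, called the \emph{fuse}.

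The flowchart has parameters $L\ge1$ and $p\in(0,1]$. It consists of an \emph{armed} and an \emph{unarmed} copy of the following nodes. Nodes that ask no question have $a_v=b_v=0$.
\begin{itemize}
\item A \emph{start node} initializes the machine from $x_1$ and sets $x_d=x_1$.
\item Each tick is a path of exactly $h$ nodes, every one of which divides the fuse by $L$. The path descends a complete binary tree containing all the tests, and then passes an update node, a coin node and a fuse node. The control state and the answers are remembered in the identity of the node.
\item In a marked tick of the armed copy, the \emph{coin node} continues with probability $p$ and otherwise leads to a \emph{stop node} with $P_v=0$. In all other cases it continues.
\item The \emph{fuse node} asks whether $gx_d>0$. A yes leads to the next tick, and a no to a reset node.
\item A \emph{reset node} keeps $x_1$ and erases the other registers. It leads to the unarmed start node if the last tick was quiet, and to the armed one otherwise.
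\end{itemize}
In the empty system the only non-zero table entry is a $1$, for class $\sI_1$ of the armed start node.

The size of the flowchart, the number $h$ and a bound on the entries do not depend on $L$, $p$ or $\xi$. We may therefore first take $\kappa$ from Lemma~\ref{lem:cycle} with $r=4A$, and then set
\[
L=\kappa^{200A},\qquad p=12^{-hA}.
\]
All table entries other than $\xi$ are rational.

From now on $\theta$ is fixed. A legal run defines an infinite sequence of nodes, namely the start node followed by the ticks. Let $m(n)$ count the coin nodes of marked ticks among the first $n$ nodes. Put $\mu(n)=hm(n)/\omega$, so that $p^{m(n)}=\gamma^{-\mu(n)}$. For $\beta>0$, an integer $w$ and $w\le n^*\le\infty$, consider two conditions.
\begin{itemize}
\item $\High(\beta,w,n^*)$: every legal run has $\mu(n)\ge\beta n-w$ for $n\le n^*$, and none of its nodes with index in $[w,n^*]$ lies in a quiet tick.
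\item $\Low(\beta,w,n^*)$: every legal run has $\mu(n)\le\beta n+w$ for $n\le n^*$.
\end{itemize}

\begin{lemma}\label{lem:machine}
Let $\beta>0$.
\begin{itemize}
\item[\rm(i)] If $\liminf f_j(\theta)>\beta$, then $\High(\beta,w,\infty)$ holds for all large $w$. If $\limsup f_j(\theta)<\beta$, then $\Low(\beta,w,\infty)$ holds for all large $w$.
\item[\rm(ii)] If $\limsup f_j(\theta)>\beta$, then $\High(\beta,n_j^2,n_{j+1})$ holds for infinitely many $j$. If $\liminf f_j(\theta)<\beta$, then $\Low(\beta,n_j^2,n_{j+1})$ holds for infinitely many $j$.
\item[\rm(iii)] If $f_j(\theta)=0$ for all large $j$, then beyond some fixed tick every legal run is quiet.
\end{itemize}
\end{lemma}

\begin{proof}
Between ticks $n_j$ and $n_{j+1}$, the function $\mu$ is within $O(j)$ of an affine function of slope
\[
k_j/(j\omega)=\psi_j(\theta)^+/\omega+O(1/j),
\]
uniformly over legal runs, by \eqref{eq:k}. A positive slope means that these ticks are not quiet. The additive errors of the first $j$ periods total $O(j^2)=o(n_j)$, which gives (i). For (ii), take large $j$ for which the slope lies on the required side of $\beta$ in every legal run. The nodes before tick $n_j$ contribute only $O(n_j)$ to $\mu(n)-\beta n$. Part (iii) follows from the second assertion in \eqref{eq:k}.
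\end{proof}

\section{Busy period results}\label{sec:busy}

\subsection{Rounds}

A \emph{round} lasts until a full cycle at a reset node is completed or the system empties. Whatever errors have occurred, it ends with some number $N'\ge0$ of $\sI_1$ jobs at a start node, and no other jobs. Let $\tau$ be the number of cycles in the round, $T_n$ the length of the $n$th, and $Z_n$ the state at its end. The variable
\[
S=\sum_{n=1}^\tau\bigl(T_n+|Z_n|\bigr)
\]
bounds both $N'$ and the duration $H$ of the round.

\begin{lemma}\label{lem:round}
The following statements hold for our flowchart, and also when $p$ is replaced by $1$.
\begin{itemize}
\item[\rm(i)] From any admissible $q\ne0$, we have $\|S^r\|_2\le C|q|^{r+0.01}$ for $0\le r\le A$.
\item[\rm(ii)] Let the round begin with $N$ jobs of class $\sI_1$ at a start node, where $N$ is large, and put $\ell=\log_LN$. On an event $G$ of probability at least $1-1/N$:
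\begin{itemize}
\item[\rm(a)] $\tau\le5\ell$, and the first $\tau-1$ nodes are the beginning of a legal run;
\item[\rm(b)] $T_n+|Z_n|\le CnN\gamma^n$ for $1\le n\le\tau$;
\item[\rm(c)] unless the round ends at a stop node, $\tau\ge\ell/4$ and $|Z_n|\ge N\gamma^n/2$ for $1\le n\le\tau$.
\end{itemize}
\end{itemize}
\end{lemma}

\begin{proof}
No start node occurs after the second cycle of a round. By Lemma~\ref{lem:cycle}(ii), each later cycle multiplies the mean of the fuse by at most $27/L\le L^{-1/2}$. If the fuse is empty after cycle $n\ge2$, it stays empty, the next fuse test answers no, and the round ends within $h+1$ further cycles. Markov's inequality gives
\begin{equation}\label{eq:fuse}
\Prob(\tau\ge n)\le C|q|L^{-n/2}.
\end{equation}
Let $Y_n=(T_n+|Z_n|)\mathbf 1\{\tau\ge n\}$ and $\ell=\log_L|q|$. Lemma~\ref{lem:cycle}(i) gives $\|Y_n\|_{4A}\le\kappa^n|q|$. By H\"older's inequality and \eqref{eq:fuse},
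\[
\|Y_n\|_{2A}\le C\kappa^n|q|\min\bigl(1,\kappa^{25(2\ell-n)}\bigr).
\]
Summing gives $\|S\|_{2A}\le C|q|\kappa^{2\ell}=C|q|^{1+1/(100A)}$, which implies (i).

For (ii), apply Lemma~\ref{lem:cycle}(iii) with $y=N^{1.1}$ to the successive cycles $n\le\tau\wedge5\ell$. For these $n$ we have $\kappa^n\le N^{0.025}$. Let $X_n$ be the register vector in $Z_n$. Let $x^{(n)}$ be the result of applying to $(1,0,\ldots,0)$ the matrices of the first $n$ nodes actually visited. As long as no exceptional event occurs, induction gives
\[
|X_n-N\gamma^nx^{(n)}|\le2\kappa^nN^{0.66}\le N^{0.7},\qquad |Z_n|\le CN^{1.025}\le y.
\]
The second bound permits the next application of the lemma. Let $G$ be the event that $\tau\le5\ell$ and no exceptional event occurs. By \eqref{eq:fuse},
\[
\Prob(G^c)\le CN^{-3/2}+C\ell\exp(-cN^{0.22})\le1/N.
\]

On $G$, every test with $|g\,a_vx^{(n)}-b_vx^{(n)}|\ge N^{-1/4}$ is answered correctly. Inductively, the counter tests are correct and the tally answers are legal, which gives (a). Stored counters are at most $1$ and tallies at most $n$, so $|x^{(n)}|\le C(n+1)$. Lemma~\ref{lem:cycle}(iii) now gives (b). For $1\le n\le\ell/4$ and before a reset or stop, the fuse coordinate of $x^{(n)}$ is at least $L^{-n}\ge N^{-1/4}$, so the fuse tests answer yes. Finally, the first coordinate of $x^{(n)}$ equals $1$ until a stop node is applied. These two facts give (c).
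\end{proof}

We call a round \emph{good} if $G$ occurs. The decisions at coin nodes may be read, in order, from an independent sequence of tosses with success probability $p$.

\subsection{Upper and lower bounds}

Let $B^\circ$ be the time that the split system takes to empty. Unless an initial state is indicated, it starts from the single job that opens a busy period. Put $N_w=L^{w^2}$. In the next two lemmas the constants, and the meaning of ``large $w$'', may depend on $\beta$ and $\beta'$ but not on $n^*$, $t$ or $q$. The constants do not depend on $w$.

\begin{lemma}\label{lem:upper}
Let $0<\beta<\beta'\le A-1$. If $w$ is large and $\High(\beta',w,n^*)$ holds, then for every admissible $q\neq0$,
\[
\Prob_q(B^\circ>t)\le|q|^{2A}e^{CN_w}\,t^{-\beta},\qquad 1\le t\le n^*.
\]
\end{lemma}

\begin{proof}
For a round that begins with $N$ jobs at a start node, let $V=N^\beta$ if the node is armed and $V=N^{\beta+1/4}$ if it is unarmed. Let $V'$ be the corresponding value at the end of the round. We claim that
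\begin{equation}\label{eq:drift}
\Exp V'\le V/2,\qquad \Exp H^\beta\le C\gamma^wV\qquad\text{for }N_w\le N\le t.
\end{equation}
For such $N$ we have $\ell\ge w^2$ and $5\ell\le n^*$. By Lemma~\ref{lem:round} and the Cauchy--Schwarz inequality,
\[
\Exp[S^{\beta+1/4};G^c]\le CN^{\beta-0.24}\le V/4.
\]
If the round is good and $N'>0$, its last fuse node has index in $[w,n^*]$. The next round is then armed, so $V'\le S^\beta$ on $G$. If the present round is unarmed, $\Exp S^\beta\le CN^{\beta+0.01}\le V/4$, and \eqref{eq:drift} follows.

Suppose that it is armed. On $G\cap\{\tau=n\}$ we have $S\le Cn^2N\gamma^n$, and the first $m(n)-2$ tosses of the round have succeeded. The hypothesis bounds $m(n)$ from below over all legal runs, so this event has probability at most $p^{-2}\gamma^{w-\beta'n}$. Hence
\[
\Exp[S^\beta;G,\ \tau\ge n]\le CN^\beta\gamma^{\,w-(\beta'-\beta)n/2}.
\]
Taking $n=0$ bounds $\Exp[H^\beta;G]$. Taking $n=w^2/4$ and using Lemma~\ref{lem:round}(ii)(c) gives $\Exp[V';G]\le V/4$ for large $w$. This proves \eqref{eq:drift}.

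If $1\le N<N_w$, then $\Exp V'+\Exp H^\beta\le CN_w^{2A}$. Also $\Prob(N'=0)\ge\Gamma^{-N_w}$, since the first $N$ transitions may all be departures. Put $\Delta=e^{C_1N_w}$ with $C_1$ large, and $W=V+\Delta\mathbf 1\{N\ge1\}$. In this range $\Exp W'\le\Delta(1-\Gamma^{-N_w}/2)$, and in the range of \eqref{eq:drift} we have $\Exp W'\le V/2+\Delta$. Therefore
\begin{equation}\label{eq:W}
\Exp W'\le\Bigl(1-\frac1{4\Delta}\Bigr)W,\qquad \Exp H^\beta\le\Delta W\qquad\text{for }1\le N\le t.
\end{equation}

Now start from $q$ and number the rounds $0,1,2,\ldots$. Let $H_i$ be the duration of round $i$, and $W_1$ the value of $W$ at the start of round $1$. By Lemma~\ref{lem:round}(i), $\Exp W_1+\Exp H_0^\beta\le C\Delta|q|^{2A}$. Let $\sigma\ge1$ be the first round that begins with no jobs or with more than $t$ jobs. By \eqref{eq:W} and optional stopping, the second alternative has probability at most $t^{-\beta}\Exp W_1$. Furthermore,
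\[
\Exp[H_i^\beta;\,i<\sigma]\le\Delta\Bigl(1-\frac1{4\Delta}\Bigr)^{i-1}\Exp W_1,\qquad i\ge1.
\]
If $B^\circ>t$ and the second alternative does not occur, then $H_i>t/(2(i+1)^2)$ for some $i<\sigma$. Markov's inequality and summation over $i$ give $\Prob_q(B^\circ>t)\le C\Delta^{2A+3}|q|^{2A}t^{-\beta}$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $0<\beta'<\beta$. If $w$ is large and $\Low(\beta',w,n^*)$ holds, then
\[
\Prob(B^\circ>t)\ge e^{-CN_w}\,t^{-\beta},\qquad 1\le t\le n^*.
\]
If $f_j(\theta)=0$ for all large $j$, then $\Prob(B^\circ=\infty)>0$.
\end{lemma}

\begin{proof}
A single $\sI_1$ job survives a cycle through the following six transitions: an $\sO_1$ job arrives, the $\sI_1$ job leaves, an $\sR_1$ job arrives, the $\sO_1$ job leaves, an $\sI_1$ job arrives, and the $\sR_1$ job leaves. The answer of such a cycle is no. So with a fixed positive probability, $h+1$ such cycles lead to a reset node. In the reset cycle, let $N_w$ jobs of class $\sI_1$ arrive before the $\sR_1$ job leaves. This shows that the first round ends with $N_w$ jobs with probability at least $c\Gamma^{-N_w}$.

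Continue from that state with all tosses forced to succeed. Each good round has at least $w^2/4$ cycles and at least doubles $N$. Hence all rounds are good with probability at least $1-2/N_w\ge1/2$. On this event, the next $n$ cycles meet at most $1+4n/w^2$ rounds. By Lemma~\ref{lem:round}(ii)(c) and $\gamma\ge2$, they leave at least $\gamma^{n(1-4/w^2)}$ jobs. If $n\le n^*$, we can apply the hypothesis to each of these rounds. The total number $m$ of tosses then satisfies
\[
p^m\ge\gamma^{-w-(\beta'+4/w)n}.
\]
The tosses are independent of the forced process. So, conditionally on that process, the true one agrees with it for these $n$ cycles with probability $p^m$.

Choose the least $n$ with $\gamma^{n(1-4/w^2)}\ge4t$. For large $w$ we have $n\le n^*$ and $(\beta'+4/w)/(1-4/w^2)\le\beta$. A system with at least $4t$ jobs stays non-empty for time $t$ with probability at least $1/2$, because the mean number of departures is at most $2t$. Thus $\Prob(B^\circ>t)\ge c\Gamma^{-N_w}\gamma^{-w}t^{-\beta}$, which proves the first assertion.

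For the second, take $w$ large and again suppose that all rounds of the forced process are good. By Lemma~\ref{lem:machine}(iii), all but the first are unarmed. At most $5w^2$ tosses are then ever made, and they all succeed with positive probability. Since the jump rates are bounded, the infinitely many rounds take infinite time.
\end{proof}

\subsection{Busy period asymptotics}\label{sec:proof}

It remains to remove the idling and to combine the bounds.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Order the classes as follows: those of server~1 in decreasing priority, then one new class $*$, and then those of server~2 in increasing priority. Call the jobs outside class $*$ \emph{ordinary}. In the model of Section~\ref{sec:model}, the classes in service determine what the split system would serve. Indeed, its server~1 would be on the lowest class in service if this lies below $*$, and idle otherwise, and symmetrically for server~2.

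While an ordinary job is in service, give the ordinary classes their entries from the split table, and give class $*$ the entry $1$. When only $*$ jobs are in service, there are no arrivals. The entries for the empty system are unchanged. The assertions about the number of classes and about rational entries follow from Section~\ref{sec:machine}.

While a $*$ job is present, the ordinary jobs move exactly as in the split system. At other times they may have additional departures, which preserve admissibility. Let $B'$ be the time at which the last ordinary job leaves. Before $B'$, at most one server is on class $*$.

Up to $B'$, drive the queue by three independent Poisson processes. The first has rate $\theta$ and gives the $*$ arrivals. The second has rate $1$ and gives the potential $*$ departures. The third has constant rate and independent uniform marks, and generates the ordinary transitions. Let $D(t)$ be the difference of the first two processes, and put $\zeta=\sup\{t:D(t)\le0\}$. Since $\theta\ge2$, the variable $\zeta$ has an exponentially bounded tail. Before $B'$, the number of $*$ jobs is at least $D(t)$.

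With positive probability, $\zeta<1$ and the third process has no point in $[0,1]$. The ordinary jobs then follow the split system from time $1$. Hence
\begin{equation}\label{eq:transfer}
\Prob_\theta(B>t)\ge c\,\Prob(B^\circ>t),\qquad t\ge0.
\end{equation}
Together with Lemma~\ref{lem:lower}, this proves (ii).

For the other direction, condition on the first two processes. After time $\zeta$ the ordinary jobs follow the split system from an admissible state $q$. Here $|q|-1$ is at most the number of points of the third process in $[0,\zeta]$, so $|q|$ has finite moments of all orders. After $B'$ the queue only has to serve $*$ jobs, which arrived at rate at most $3$. Thus
\begin{equation}\label{eq:transfer2}
\Prob_\theta(B>t)\le\Prob(B'>t/8)+Ce^{-ct}\le\Exp\,\Prob_q(B^\circ>t/16)+Ce^{-ct}.
\end{equation}
By \eqref{eq:transfer} and \eqref{eq:transfer2}, the bounds of Lemmas~\ref{lem:upper} and~\ref{lem:lower} hold for $B$, with a larger $C$ and without the factor $|q|^{2A}$.

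Apply them with $n^*=\infty$, using Lemma~\ref{lem:machine}(i), and let $\beta$ approach the relevant limit. Since $\underline\alpha\ge0$ in any case, we obtain
\[
\underline\alpha(\theta)\ge\liminf_jf_j(\theta),\qquad \overline\alpha(\theta)\le\limsup_jf_j(\theta).
\]
Next apply them with $w=n_j^2$ and $t=n^*=n_{j+1}$, using Lemma~\ref{lem:machine}(ii). By \eqref{eq:gaps}, $N_w=L^{n_j^4}=o(\log t)$, so the factors $e^{\pm CN_w}$ are $t^{o(1)}$. This gives
\[
\overline\alpha(\theta)\ge\limsup_jf_j(\theta),\qquad \underline\alpha(\theta)\le\liminf_jf_j(\theta),
\]
and (i) follows.
\end{proof}

\section{Possible exponents and stability regions}\label{sec:char}

We first record the constraints that every table obeys.

\begin{lemma}\label{lem:nec}
For any rate table and $t\ge0$, the probability $\Prob_\theta(B>t)$ is positive and continuous in $\theta$. The sets of stable loads and of transient loads are $F_\sigma$ sets, that is, countable unions of closed sets.
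\end{lemma}

\begin{proof}
Uniformize the chain at a rate $\Gamma$ valid for all $\theta\in[2,3]$. The probability $p_n(\theta)$ that the busy period lasts more than $n$ steps is a polynomial in $\theta$, and $p_0=1$. The first claim follows from $\Prob_\theta(B>t)=\sum_ne^{-\Gamma t}(\Gamma t)^np_n(\theta)/n!$. The two sets are
\[
\bigcup_m\bigcap_n\{p_0+\cdots+p_n\le m\}\qquad\text{and}\qquad\bigcup_m\bigcap_n\{p_n\ge1/m\}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:exp}
A pair of bounded non-negative functions on $[2,3]$ equals $(\underline\alpha,\overline\alpha)$ for some rate table if and only if it equals $(\liminf f_j,\limsup f_j)$ for some sequence of continuous functions. In particular, a bounded function $\alpha\ge0$ satisfies
\[
\Prob_\theta(B>t)=t^{-\alpha(\theta)+o(1)}\qquad\text{for every }\theta\in[2,3]
\]
for some rate table if and only if it is a pointwise limit of continuous functions.
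\end{corollary}

\begin{proof}
For sufficiency, truncate the $f_j$ to a bounded interval $[0,A]$ containing all values of the pair, and apply Theorem~\ref{thm:main}. For necessity, take $f_j(\theta)=-\log\Prob_\theta(B>j+1)/\log(j+1)$, and use Lemma~\ref{lem:nec} and the monotonicity of the tail.
\end{proof}

\begin{corollary}\label{cor:stab}
Let $\mathcal S,\mathcal T\subseteq[2,3]$. There is a rate table that is stable exactly on $\mathcal S$ and transient exactly on $\mathcal T$ if and only if $\mathcal S$ and $\mathcal T$ are disjoint $F_\sigma$ sets.
\end{corollary}

\begin{proof}
Necessity follows from Lemma~\ref{lem:nec}. For sufficiency, write $\mathcal S$ as the increasing union of the zero sets of continuous functions $h_n:[2,3]\to[0,1]$. Let $\chi$ be the trapezoidal function that equals $1$ on $[1/2,1]$ and vanishes outside $(1/4,2)$. Enumerate the functions $\chi(2^mh_n)$, for $m\ge0$ and $n\ge1$, as $\phi_1,\phi_2,\ldots$.

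For given $n$ and $\theta$, at most three values of $m$ contribute a non-zero value. None does if $h_n(\theta)=0$, and at least one contributes the value $1$ otherwise. So $\phi_j(\theta)$ is eventually zero if $\theta\in\mathcal S$, and equals $1$ infinitely often if $\theta\notin\mathcal S$. Construct $\phi_j'$ from $\mathcal T$ in the same way, and put
\[
f_0=0,\qquad f_{2j-1}=\min(f_{2j-2},\,2-2\phi_j),\qquad f_{2j}=\max(f_{2j-1},\,2\phi_j').
\]

Apply Theorem~\ref{thm:main}. Since the two sets are disjoint, $f_j$ is eventually $2$ on $\mathcal S$, so $\underline\alpha=2$ and $\Exp_\theta B<\infty$. It is eventually $0$ on $\mathcal T$, so the queue is transient there. At every other load it takes both values $0$ and $2$ infinitely often. Then $\overline\alpha=2$ gives $B<\infty$ almost surely, while $\underline\alpha=0$ and Markov's inequality give $\Exp_\theta B=\infty$.
\end{proof}

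\begin{example}
Take $\mathcal T=\emptyset$, and let $h_n$ be the distance to the rationals with denominator at most $n$. The resulting sequence $(f_j)$ is computable. So there is a table with rational entries that is stable at the rational loads in $[2,3]$ and null recurrent at the irrational ones. Replacing $f_j$ by $f_j+3/2$ gives a rational table that is stable on all of $[2,3]$, with $\Exp_\theta B^2<\infty$ exactly when $\theta$ is rational.
\end{example}

\section{Conclusion}\label{sec:concl}

For one server, the results of \cite{EAH} reduce stability to a single eigenvalue. With two servers and pair-dependent arrival rates, we have shown two things about loads in $[2,3]$. First, bounded tail exponents of the busy period are restricted only by the continuity of finite-time probabilities in the load. Second, the same is true of the regions of positive recurrence and transience. Both statements hold with identical exponential service times and a fixed non-idling rule.

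Our tail estimates are logarithmic, and we have not shown that the tails are regularly varying. We have also not treated unbounded exponents, or rates that are additive over the two jobs in service. The construction uses the joint dependence in (R2) and (R3), so the additive case would need a different argument.

\end{document}
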